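# Population-Independent Approximation for Facility Locations of Dynamic Flow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to place facilities at vertices of a dynamic flow network so that its $n$ evacuees reach them by a deadline. Evacuees may split among routes, and capacities and transit times are constant over time. Suriya, Suppakitpaisarn, Chaidee and Sukkasem showed that the number of evacuees served is a monotone submodular function of the facility set. They derived an $O(\log n)$-approximation for the minimum number of facilities. Since $n$ may be exponential in the number $|V|$ of vertices, the ratio of their algorithm can be $\Omega(|V|)$.

We give a deterministic, strongly polynomial $O(\log |V|)$-approximation. Its ratio does not depend on the population, the capacities, the transit times or the deadline. It also allows directed roads, opening costs, facility capacities and an evacuation quota. The proof rests on an inequality for unions of cuts which does not follow from submodularity. We also show that, unless P = NP, the ratio is optimal up to a constant factor, even on planar undirected networks with unit costs and uncapacitated facilities.

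**Keywords and phrases** Flows over Time, Sink Location, Submodular Cover, Strongly Polynomial Algorithms, Hardness of Approximation

## 1 Introduction

A facility location problem asks for a cheap set of sites from which a population can be served. In evacuation planning the sites are shelters. Distance alone does not decide whether a shelter serves a person, because people compete for the same roads.

Dynamic flow networks [9] model this competition by giving each road a transit time and a capacity per time step. When the shelters are fixed, Hoppe and Tardos [12] find a quickest evacuation in polynomial time. Work on choosing the shelters has mostly minimized the evacuation time; see [3] and the survey [11].

Suriya et al. [18] fix a deadline $t$ instead. They prove that the number $\mathsf{flow}_t(S)$ of evacuees who can reach a facility set $S$ in time is monotone and submodular. For static networks this property goes back to Megiddo [15]. Wolsey's theorem [20] then shows that the greedy algorithm evacuates all $n$ persons with $O(\log n)$ times the optimal number of facilities.

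The logarithm of the total demand also appears in the guarantees for static flow covering [2] and simultaneous source location [1]. Static models with shelter capacities are studied in [10]. Knapsack-cover inequalities [5] remove such numerical dependence for covering integer programs [14], and they have been applied to multiple partial covering constraints [6]. In those problems the constraints are listed in the input. Here there is one constraint for every cut of a time-expanded network, and that network may itself have exponential size. We know of no published ratio for the dynamic problem that is polylogarithmic in the number of vertices.

### 1.1 Our Contributions

The two problems of [18] are as follows.

- **Problem 1:** Choose $\kappa$ facilities that serve as many evacuees as possible by the deadline.
- **Problem 2:** Choose as few facilities as possible that serve everyone by the deadline.

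Our main result, Theorem 10, replaces the population by the number of vertices in the guarantee.

> Problem 2 has a deterministic, strongly polynomial $O(\log |V|)$-approximation algorithm. This remains true with directed roads, opening costs, facility capacities and any required number of evacuees. The deadline, the capacities and the required number are all respected exactly.

We prove three further results.

- For Problem 1, we find in polynomial time $O(\kappa\log|V|)$ facilities that serve at least as many evacuees as the best $\kappa$ facilities (Corollary 11).
- The greedy algorithm of [18] has ratio $\Omega(|V|)$ for Problem 2 (Proposition 12). In terms of $|V|$, the worst-case improvement is therefore exponential.
- Problem 2 is NP-hard to approximate within $\gamma\ln|V|$, for some constant $\gamma>0$, even on planar undirected networks (Theorem 13). For general graphs, a reduction from hitting set appears in [3].

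The structural ingredient is Theorem 4. Submodularity bounds the shortage of capacity in a union of cuts from below. Theorem 4 bounds it from above, using only pairs of the cuts, provided that no single cut contains a shortage.

Several known techniques are used. We avoid time expansion by submodular function minimization, as in [12]. We either round a fractional vector or find a violated constraint, as in [5], and we update the vector by iterative reweighting, as in [4]. The number of relevant numerical scales is bounded by a variant of a lemma of Goemans reported by Radzik [16]; see [13] for a recent use in dynamic flows.

### 1.2 Paper Organization

Section 2 defines the problem and describes the cuts of the time-expanded network. Section 3 proves the union inequality. Section 4 gives the algorithm and its analysis, and Section 5 gives the lower bounds. Section 6 discusses limitations.

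## 2 Preliminaries

### 2.1 Problem Definition

Let $(V,E)$ be a directed graph with $|V|\ge2$ and no loops or parallel arcs. An undirected edge is represented by two opposite arcs. An arc $e$ has capacity $c(e)$ and transit time $d(e)$. A vertex $v$ has $\mathsf n(v)$ evacuees, and a facility at $v$ holds at most $b(v)$ persons. These numbers and the deadline $t$ are nonnegative integers, written in binary. Put $n=\sum_v\mathsf n(v)$ and $T=t+1$. For a vector $y$ indexed by $V$, write $y(S)=\sum_{v\in S}y_v$.

The time-expanded network has a node set $\Omega$ consisting of a source $x^*$ and, for each $v\in V$, nodes $v(0),\dots,v(t)$ and $v^*$. Its arcs are:

- $x^*\to v(0)$, with capacity $\mathsf n(v)$;
- waiting arcs $v(\theta)\to v(\theta+1)$ for $0\le\theta<t$, with infinite capacity;
- $u(\theta)\to v(\theta+d(e))$ for $e=(u,v)$ and $0\le\theta\le t-d(e)$, with capacity $c(e)$;
- $v(t)\to v^*$, with capacity $b(v)$.

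Let $\mathsf{flow}_t(S)$ be the maximum flow value from $x^*$ to $\{v^*:v\in S\}$. If $b(v)=n$ for every $v$, this is the function of [18].

▶ **Problem 3.** *Given positive integer costs $w_v$ and an integer quota $1\le q\le\mathsf{flow}_t(V)$, minimize $w(S)$ over all $S\subseteq V$ with $\mathsf{flow}_t(S)\ge q$.*

We call these sets $S$ *feasible* and write OPT for the minimum cost. Problem 2 is the case $w\equiv1$, $b\equiv n$, $q=n$.

### 2.2 Cuts and Submodularity

Partition $\Omega$ into $N=2|V|+1$ *columns*: the set $\{x^*\}$, the sets $\{v(0),\dots,v(t)\}$ ordered by time, and the sets $\{v^*\}$.

A *region* is a subset of $\Omega$ that no waiting arc leaves. Equivalently, it meets each column in a final segment, possibly empty. Regions are closed under union and intersection. We store a region $X$ by recording whether $x^*\in X$, the set
$$\mathsf{site}(X)=\{v\in V:v^*\in X\},$$
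and the *heights* $\pi_v(X)=|X\cap\{v(0),\dots,v(t)\}|$. For $S\subseteq V$, let $X-S$ be the region $X\setminus\{v^*:v\in S\}$.

Let $s(X)=q$ if $x^*\in X$, and $s(X)=0$ otherwise. The *deficiency* $D(X)$ of a region is $s(X)$ minus the capacity of the arcs leaving $X$. Writing $\pi=\pi(X)$ and $a^+=\max\{a,0\}$, we have
$$D(X)=\mathbf 1[x^*\in X]\Big(q-\sum_{v:\pi_v<T}\mathsf n(v)\Big)-\sum_{e=(u,v)}c(e)\big(\pi_u-\pi_v-d(e)\big)^+-\sum_{v:\pi_v>0,\ v^*\notin X}b(v).\tag{1}$$

Let $\chi(X,X')$ be the total capacity of the arcs, in both directions, between $X\setminus X'$ and $X'\setminus X$. Counting the contribution of each arc gives
$$D(X\cap X')+D(X\cup X')=D(X)+D(X')+\chi(X,X').\tag{2}$$
In particular, $D$ is supermodular. For a region $Y$, define its *shortage*
$$h(Y)=\max\{D(X):X\subseteq Y\text{ is a region}\}.$$
Since $D(\emptyset)=0$, we have $0\le h(Y)\le q$.

▶ **Proposition 1.** *Let $Y,Y'$ be regions and let $S\subseteq V$.*

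1. *The function $h$ is nondecreasing, and $h(Y)+h(Y')\le h(Y\cap Y')+h(Y\cup Y')$.*
2. *The maximum defining $h(Y)$ has a unique smallest maximizer, denoted $\mathsf{core}(Y)$. If $\mathsf{core}(Y)\subseteq Y'$, then $\mathsf{core}(Y)\subseteq\mathsf{core}(Y')$.*
3. *The set $S$ is feasible if and only if $h(\Omega-S)=0$. If $h(Y)>0$, then every feasible set meets $\mathsf{site}(Y)$.*

**Proof.** Monotonicity is immediate. Applying (2) to maximizers for $Y$ and $Y'$ gives the inequality in part 1.

By (2), the maximizers for $Y$ are closed under intersection, so there is a smallest one. Suppose that $C=\mathsf{core}(Y)\subseteq Y'$, and let $C'=\mathsf{core}(Y')$. Then $D(C\cup C')\le D(C')$, so (2) gives $D(C\cap C')\ge D(C)$. Minimality of $C$ implies $C\subseteq C'$.

The max-flow min-cut theorem gives $h(\Omega-S)=(q-\mathsf{flow}_t(S))^+$. If $S$ misses $\mathsf{site}(Y)$, then $Y\subseteq\Omega-S$, and so $h(\Omega-S)\ge h(Y)$. This proves part 3. ◀

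### 2.3 Computing Cores without Time Expansion

We use two known algorithms, both strongly polynomial. Schrijver's algorithm [17] minimizes a submodular function, given by a value oracle, over a lattice of sets described by implications between elements. Tardos's algorithm [19] solves linear programs whose constraint matrices have entries in $\{0,\pm1\}$.

▶ **Lemma 2.** *Given a region $Y$, we can compute $h(Y)$ and $\mathsf{core}(Y)$ in strongly polynomial time.*

**Proof.** Put $\eta=1/(|\Omega|+1)$. Since $D$ is integral, $\mathsf{core}(Y)$ is the unique region $X\subseteq Y$ maximizing $D(X)-\eta|X|$.

Let $\Gamma=\{x^*\}\cup\{v(0),v(t),v^*:v\in V\}$. The possible sets $X\cap\Gamma$ are the sets $A\subseteq Y\cap\Gamma$ in which $v(0)\in A$ implies $v(t)\in A$. For such a set, let $F(A)$ be the maximum of $D(X)-\eta|X|$ over regions $X\subseteq Y$ with $X\cap\Gamma=A$. By (2), $F$ is supermodular.

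Fixing $A$ fixes the first and last terms of (1). It also confines each height to an interval with integer endpoints. To evaluate $F(A)$, we minimize
$$\sum_e c(e)z_e+\eta\sum_v\pi_v$$
subject to these interval bounds, $z_e\ge0$, and $z_e\ge\pi_u-\pi_v-d(e)$ for each $e=(u,v)$. The constraint matrix is totally unimodular, so Tardos's algorithm gives $F(A)$ and a region attaining it. Applying Schrijver's algorithm to $-F$ finishes the computation. ◀

We also need to know which numbers occur as heights. A region has *order at most $k$* if each of its heights can be written as $a_0T+\sum_ea_ed(e)$, with integer coefficients of absolute value at most $k$. This property is preserved by unions, intersections and the operation $X-S$. The region $\Omega$ has order at most 1.

▶ **Lemma 3.** *Suppose that $Y$ has order at most $k$. Then $\mathsf{core}(Y)$ has order at most $k+1$. Moreover, $D(Y)$ is an integer combination, with coefficients of absolute value at most $2k+1$, of the following at most $N^4$ numbers:*
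$$q,\qquad \mathsf n(v),\ b(v)\ \ (v\in V),\qquad c(e)T,\ c(e)d(e')\ \ (e,e'\in E).\tag{3}$$

**Proof.** The second assertion follows from (1). For the first, let $C=\mathsf{core}(Y)$ and $\pi=\pi(C)$. Call an arc $e=(u,v)$ *tight* if $\pi_u-\pi_v=d(e)$. Let $V_0$ be a connected component of the graph on $V$ formed by the tight arcs, ignoring directions.

Suppose that $0<\pi_v<\pi_v(Y)$ for all $v\in V_0$. Obtain regions $C^+,C^-\subseteq Y$ by raising or lowering all heights in $V_0$ by one. Neither change adds a summand to the sums over vertices in (1), because $0<\pi_v<T$ on $V_0$.

An arc with both ends or no end in $V_0$ keeps its contribution to (1). An arc with exactly one end in $V_0$ is not tight, so its contribution is linear over $C^-,C,C^+$. Hence $D(C^+)+D(C^-)\ge2D(C)$. Thus $C^-$ is also a maximizer, contradicting the minimality of $C$.

Some $v\in V_0$ therefore has $\pi_v\in\{0,\pi_v(Y)\}$. Every other height in $V_0$ differs from $\pi_v$ by a signed sum of transit times along a simple path. ◀

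## 3 Proof for the Union Inequality

▶ **Theorem 4.** *If $X_1,\dots,X_r$ are regions with $h(X_i)=0$ for every $i$, then*
$$h(X_1\cup\dots\cup X_r)\le2\sum_{i<j}\big(D(X_i\cup X_j)-D(X_i)-D(X_j)\big).$$

Supermodularity of $D$ alone does not imply this. For the supermodular function $D(X)=(|X|-2)^+$ and three distinct singletons, the left side is 1 and the right side is 0.

**Proof.** For a vector $\varphi$ of arc flows, let $\mathsf{net}_\varphi(W)$ be the flow leaving a node set $W$ minus the flow entering it. Both $\mathsf{net}_\varphi$ and $s$ are additive over nodes.

For each $i$ there is a nonnegative vector $\varphi_i$ that respects the capacities and satisfies $\mathsf{net}_{\varphi_i}(z)=s(z)$ for every $z\in X_i$. If $x^*\notin X_i$, take $\varphi_i=0$. Otherwise, $h(X_i)=0$ and the max-flow min-cut theorem give a flow of value $q$ from $x^*$ to $\Omega\setminus X_i$.

Let $W\subseteq X_i$ be a region. Define the *slack* of $\varphi_i$ to be the unused capacity on an arc leaving $W$, and the flow on an arc entering $W$. These slacks are nonnegative. They sum to $-D(W)$, because $\mathsf{net}_{\varphi_i}(W)=s(W)$.

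Put $P_i=X_i\setminus(X_1\cup\dots\cup X_{i-1})$. For $i<j$, let $E_{ij}$ be the set of arcs between $P_i$ and $P_j$, in either direction. The end of such an arc in $P_j$ lies in $X_j\setminus X_i$. There are two possibilities for its other end.

- It lies in $W=X_i\cap X_j$. Then the arc crosses the boundary of $W$, and $|\varphi_i(e)-\varphi_j(e)|$ is at most the sum of its two slacks.
- It lies in $X_i\setminus X_j$. Then $|\varphi_i(e)-\varphi_j(e)|$ is at most the capacity of the arc, which is counted in $\chi(X_i,X_j)$.

Using (2), we obtain
$$\sum_{e\in E_{ij}}|\varphi_i(e)-\varphi_j(e)|\le-2D(X_i\cap X_j)+\chi(X_i,X_j)\le2\big(D(X_i\cup X_j)-D(X_i)-D(X_j)\big).\tag{4}$$

We now combine the flows. Let $X=X_1\cup\dots\cup X_r$. If an arc $e$ has an end in $X$, put $\varphi(e)=\varphi_i(e)$ for the least $i$ such that $e$ has an end in $P_i$. Put $\varphi(e)=0$ on all other arcs. Then $\varphi$ is nonnegative and respects the capacities.

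At a node of $P_j$, the vectors $\varphi$ and $\varphi_j$ differ only on arcs of the sets $E_{ij}$ with $i<j$. Therefore every region $Z\subseteq X$ satisfies
$$D(Z)\le s(Z)-\mathsf{net}_\varphi(Z)\le\sum_{z\in X}|s(z)-\mathsf{net}_\varphi(z)|\le\sum_{i<j}\sum_{e\in E_{ij}}|\varphi_i(e)-\varphi_j(e)|.$$
Together with (4), this proves the theorem. ◀

The next bound depends on the number of columns but not on their length. This is what keeps the deadline out of our ratio.

▶ **Corollary 5.** *Let $\sigma\ge0$. Let $\mathcal M$ be a family of regions such that $D(M)\ge-\sigma$ and $h(M\cup M')=0$ for all $M,M'\in\mathcal M$, including $M=M'$. Then $h(\bigcup\mathcal M)\le2N^2\sigma$.*

**Proof.** The empty family is trivial. Otherwise choose, for each column, a member containing the most nodes of that column. The at most $N$ chosen members have the same union as $\mathcal M$. Apply Theorem 4 to them. There are at most $N^2/2$ summands, and each is at most $2\sigma$. ◀

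## 4 Proof for the Approximation Ratio

At cost $O(\log N)\cdot\mathrm{OPT}$, a greedy algorithm reduces a shortage by a factor polynomial in $N$. Repeating this at one scale after another leads to the factor $\log n$. We instead find one region for each relevant scale, and reduce all their shortages in a single greedy run. A hitting set then links each scale to the next.

In Sections 4.1 and 4.2 we fix a nonnegative rational vector $y$ on $V$ with $y(V)\ge1$. Section 4.3 shows how to choose it.

### 4.1 Passing to a Smaller Scale

▶ **Lemma 6.** *Given a region $Z$, we can compute in strongly polynomial time a family $\mathcal M$ of at most $N$ regions and a family $\mathcal H$ of at most $N$ subsets of $V$, with the following properties.*

1. *Every $M\in\mathcal M$ satisfies $D(M)\ge-Nh(Z)$ and $y(\mathsf{site}(M))<1/4$. If $Z$ has order at most $k$, then $M$ has order at most $k+1$.*
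2. *Every $H\in\mathcal H$ satisfies $y(H)\ge1/4$.*
3. *If $S\subseteq V$ meets every member of $\mathcal H$ and $\mathsf{core}(\Omega-S)\subseteq Z$, then $\mathsf{core}(\Omega-S)\subseteq\bigcup\mathcal M$.*

**Proof.** Compute $C_j=\mathsf{core}(Z-\{j\})$ for every $j\in V$. For a node $z$, put
$$K(z)=\{j\in V:z\notin C_j\}.$$
Call $z$ *heavy* if $y(K(z))\ge1/4$, and *light* otherwise. The set $K(z)$ shrinks as $z$ moves later in its column, so heavy nodes precede light nodes. The dividing point is found by sorting the heights of the regions $C_j$.

For each column containing a heavy node, add $K(z)$ to $\mathcal H$, where $z$ is its last heavy node. This gives part 2.

For each column containing a light node, let $z$ be its first light node, and add
$$M=\bigcap_{j\in V\setminus K(z)}C_j$$
to $\mathcal M$. The index set is nonempty because $y(V)\ge1$. The region $M$ contains $z$, and hence all light nodes of the column.

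Since $j^*\notin C_j$, we have $\mathsf{site}(M)\subseteq K(z)$, and so $y(\mathsf{site}(M))<1/4$. For any region $X\subseteq Z$, equation (2) and $D(C_j)\ge0$ give
$$D(X\cap C_j)\ge D(X)+D(C_j)-D(X\cup C_j)\ge D(X)-h(Z).$$
Intersecting the regions $C_j$ one at a time yields $D(M)\ge-Nh(Z)$. Lemma 3 gives the bound on the order. This proves part 1.

For part 3, let $C=\mathsf{core}(\Omega-S)$. For every $j\in S$ we have $C\subseteq Z-\{j\}$, so $C\subseteq C_j$ by Proposition 1(2). If $z$ is heavy, then $K(z)$ contains a member of $\mathcal H$, and hence some $j\in S$. Then $z\notin C_j$, so $z\notin C$. Thus all nodes of $C$ are light, and they lie in $\bigcup\mathcal M$. ◀

### 4.2 Rounding a Fractional Vector

Algorithm 1 maintains a set $\Lambda$ of positive integers, called *scales*, and a region $Y_\lambda$ for each scale $\lambda$. These regions only grow. Its greedy step uses the function
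$$\Phi(S)=\sum_{\lambda\in\Lambda}\frac{h(Y_\lambda-S)}{\lambda}.$$

**Algorithm 1** Finding a feasible set or a violated constraint.

**Input:** An instance of Problem 3 and the vector $y$
**Output:** A facility set $S$ or a constraint set $U$

```
 1  Λ ← {q};  Y_q ← Ω
 2  repeat                                        (one round)
 3     S₁ ← ∅
 4     while Φ(S₁) > 1/4:
          add to S₁ a vertex j maximizing (Φ(S₁) − Φ(S₁ ∪ {j})) / w_j
 5     λ ← q;  ℋ ← ∅
 6     while ε := h(Y_λ − S₁) is at most λ/2:
 7        if ε = 0:
             S₂ ← greedy weighted hitting set for ℋ
             return S = S₁ ∪ S₂
 8        obtain ℳ′, ℋ′ from Lemma 6 with Z = Y_λ − S₁
 9        choose μ ∈ Λ with μ/2 < ε < 2μ;
             if there is none, add μ = ε to Λ and set ℳ_μ ← ∅
10        ℳ_μ ← ℳ_μ ∪ ℳ′;  Y_μ ← ⋃ ℳ_μ;  ℋ ← ℋ ∪ ℋ′
11        if h(M ∪ M′) > 0 for some M, M′ ∈ ℳ_μ (possibly equal):
             return U = site(M ∪ M′)
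12        λ ← μ
```

We record three invariants. First, Line 9 keeps any two scales a factor of at least 2 apart. Second, $\mu<2\varepsilon\le\lambda$, so the scales visited in a round strictly decrease.

Third, every $M\in\mathcal M_\mu$ has $D(M)\ge-2N\mu$, by Lemma 6(1). Whenever the test in Line 11 does not stop the algorithm, Corollary 5 therefore applies to $\mathcal M_\mu$. Since also $h(Y_q)\le q$, at the start and end of every round we have
$$h(Y_\lambda)\le4N^3\lambda\qquad\text{for all }\lambda\in\Lambda,\tag{5}$$
unless the algorithm has just returned in Line 11.

▶ **Lemma 7.** *Throughout the algorithm, $|\Lambda|\le R$ for some $R=O(N^4\log N)$.*

**Proof.** The *rank* of a scale $\lambda$ is the number of scales that are at least $\lambda$. Ranks never decrease. We claim that the order of $Y_\lambda$ is always at most the rank of $\lambda$. This holds for $Y_q=\Omega$. By induction and Lemma 6(1), the regions added in Line 10 have order at most $\operatorname{rank}(\lambda)+1\le\operatorname{rank}(\mu)$. This proves the claim.

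Let $r=|\Lambda|$ at any moment. Every scale other than $q$ was created as a value $D(\mathsf{core}(Y_\lambda-S_1))$, and this core has order at most $r$. By Lemma 3, every scale is an integer combination of the numbers (3), with coefficients of absolute value at most $2r+1$.

Each scale exceeds the sum of all smaller scales, so the $2^r$ subset sums of $\Lambda$ are distinct. Each subset sum is an integer combination of the numbers (3), with coefficients of absolute value at most $r(2r+1)$. Hence
$$2^r\le\big(2r(2r+1)+1\big)^{N^4},$$
which gives $r=O(N^4\log N)$. ◀

▶ **Lemma 8.** *Algorithm 1 returns after $O(N^3R)$ rounds and runs in strongly polynomial time.*

**Proof.** By Proposition 1, $\Phi$ is nonincreasing and supermodular, and it vanishes on feasible sets. If $\Phi(S_1)>0$, some vertex therefore strictly decreases it. Thus Line 4 takes at most $|V|$ steps. The loop in Line 6 has at most $R$ iterations per round.

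At most $R$ rounds create a scale. Consider a round that neither creates a scale nor returns, and let $\lambda$ be the scale at which it ends. Let $Y^\circ\subseteq Y$ be the values of $Y_\lambda$ at the start and end of the round. Lines 4 and 6 give
$$h(Y^\circ-S_1)\le\lambda/4,\qquad h(Y-S_1)>\lambda/2.$$
The regions $Y^\circ$ and $Y-S_1$ have intersection $Y^\circ-S_1$, and their union lies in $Y$. By Proposition 1(1),
$$h(Y)\ge h(Y^\circ)+h(Y-S_1)-h(Y^\circ-S_1)>h(Y^\circ)+\lambda/4.$$
The value $h(Y_\lambda)$ never decreases. By (5), such an increase happens at most $16N^3$ times for each scale. This bounds the number of rounds.

Each execution of Line 10 adds at most $N$ regions and $N$ sets, so all families have polynomial size. All heights are at most $T$, and all scales are at most $q$. Lemmas 2 and 6 now give the running time. ◀

For Line 7 we use Chvátal's theorem [7]. For a family of $m\ge1$ sets, the greedy weighted hitting set costs at most $1+\ln m$ times the cost of any fractional hitting set.

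▶ **Lemma 9.** *Algorithm 1 returns one of the following:*

1. *a set $U$ that meets every feasible set and satisfies $y(U)<1/2$;*
2. *a feasible set $S$ with $w(S)=O(\log N)\cdot\big(\mathrm{OPT}+\sum_jw_jy_j\big)$.*

**Proof.** A set returned in Line 11 meets every feasible set by Proposition 1(3). It has $y(U)<1/4+1/4$ by Lemma 6(1).

Suppose that $S=S_1\cup S_2$ is returned in Line 7, and put $C=\mathsf{core}(\Omega-S)$. We show that $C\subseteq Y_\lambda$ at every evaluation of Line 6 in the last round. Initially $Y_\lambda=\Omega$. If $C\subseteq Y_\lambda$, then $C\subseteq Y_\lambda-S_1$, since $S_1\subseteq S$. The set $S_2$ meets every member of $\mathcal H'$, so Lemma 6(3) gives $C\subseteq\bigcup\mathcal M'\subseteq Y_\mu$. At the final evaluation we obtain
$$h(\Omega-S)=D(C)\le h(Y_\lambda-S_1)=0.$$
Thus $S$ is feasible.

We bound $w(S_1)$ by the usual greedy argument [20]. Let $S^{\mathrm{opt}}$ be an optimal set, and let $A$ be the current set in Line 4. Supermodularity gives
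$$\sum_{j\in S^{\mathrm{opt}}}\big(\Phi(A)-\Phi(A\cup\{j\})\big)\ge\Phi(A)-\Phi(A\cup S^{\mathrm{opt}})=\Phi(A).$$
The chosen vertex $j$ therefore satisfies
$$w_j\le\mathrm{OPT}\cdot\Big(1-\frac{\Phi(A\cup\{j\})}{\Phi(A)}\Big).$$
For the last step, this is at most OPT. For every other step, it is at most $\mathrm{OPT}\cdot\ln\big(\Phi(A)/\Phi(A\cup\{j\})\big)$. By (5), $\Phi(\emptyset)\le4N^3R$, and $\Phi$ exceeds $1/4$ before the last step. Hence
$$w(S_1)\le\big(1+\ln(16N^3R)\big)\,\mathrm{OPT}.$$

The family $\mathcal H$ has at most $NR$ members, and $4y$ is a fractional hitting set for it by Lemma 6(2). Therefore
$$w(S_2)\le4\big(1+\ln(NR)\big)\sum_jw_jy_j.$$
Lemma 7 completes the proof. ◀

### 4.3 Choosing the Fractional Vector

Algorithm 2 guesses the optimal cost and raises the weights on every violated constraint.

**Algorithm 2** Approximation algorithm for Problem 3.

**Input:** An instance of Problem 3
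**Output:** A feasible set

```
1  for each B = 2^i · w_v with v ∈ V and 1 ≤ i ≤ ⌈log₂|V|⌉ + 1:
2     for each j:  w′_j ← max(w_j, B/N);  p_j ← 1 if w_j ≤ B, else 0
3     repeat 6N² times:
4        y_j ← B·p_j / (w′_j·p(V)) for each j;  run Algorithm 1
5        if it returns a facility set S: store S and go to the next B
6        otherwise: p_j ← p_j·(1 + B/(N·w′_j)) for each j ∈ U
7  return the cheapest stored set
```

We can now prove the main theorem.

▶ **Theorem 10.** *Algorithm 2 is a deterministic, strongly polynomial $O(\log|V|)$-approximation algorithm for Problem 3, and in particular for Problem 2.*

**Proof.** For every tested $B$ we have $p(V)\ge1$, and $w'_j\le B$ whenever $p_j>0$. Hence every vector in Line 4 satisfies $y(V)\ge1$ and $\sum_jw_jy_j\le B$. There are polynomially many calls to Algorithm 1. Each $p_j$ is updated at most $6N^2$ times for a given $B$, so all numbers have polynomial length. Lemma 8 gives the running time.

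Let $S^{\mathrm{opt}}$ be an optimal set, and let $v$ be its most expensive vertex. Then $w_v\le\mathrm{OPT}\le|V|w_v$. Some tested value therefore satisfies $2\,\mathrm{OPT}\le B<4\,\mathrm{OPT}$. Fix this $B$. Initially $p_j=1$ for all $j\in S^{\mathrm{opt}}$, and
$$w'(S^{\mathrm{opt}})\le\mathrm{OPT}+|V|B/N\le B.$$

An update in Line 6 multiplies $p(V)$ by $1+y(U)/N$, which is less than $1+1/(2N)$. The set $U$ meets $S^{\mathrm{opt}}$, and $\ln(1+a)\ge a\ln2$ for $0\le a\le1$. The update therefore increases $\sum_{j\in S^{\mathrm{opt}}}w'_j\ln p_j$ by at least $(B/N)\ln2$. After $k$ updates,
$$\frac{kB\ln2}{N}\le\sum_{j\in S^{\mathrm{opt}}}w'_j\ln p_j\le B\ln p(V)\le B\Big(\ln N+\frac{k}{2N}\Big).$$
Thus $k\le N\ln N/(\ln2-1/2)<6N^2$, so a feasible set is stored for this $B$. By Lemma 9, its cost is $O(\log N)(\mathrm{OPT}+B)=O(\log|V|)\cdot\mathrm{OPT}$. ◀

▶ **Corollary 11.** *Given $\kappa\ge1$, we can find in polynomial time a set $S$ of $O(\kappa\log|V|)$ facilities with $\mathsf{flow}_t(S)\ge q^*:=\max_{|A|\le\kappa}\mathsf{flow}_t(A)$.*

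**Proof.** Use unit costs, and let $\alpha=O(\log|V|)$ be the ratio of Theorem 10. Accept the quota 0, with the empty set. Accept a quota $1\le q\le\mathsf{flow}_t(V)$ if Algorithm 2 returns at most $\alpha\kappa$ facilities. Reject all other quotas, including $n+1$.

Every $q\le q^*$ is accepted. Bisection between an accepted and a rejected value finds an accepted $q$ such that $q+1$ is rejected. Then $q\ge q^*$, and we output the set found for $q$. ◀

## 5 Lower Bounds

Both results of this section concern Problem 2 as posed in [18]. The graph is undirected, every vertex is a candidate, and facilities have unit cost and unlimited capacity.

### 5.1 The Greedy Algorithm

Algorithm 3 of [18] repeatedly adds a vertex giving the largest increase of $\mathsf{flow}_t$. The following instance is the textbook bad example for greedy set cover, with populations in place of repeated elements.

▶ **Proposition 12.** *For every $m\ge2$, there is a planar network with $3m+2$ vertices on which two facilities suffice but the greedy algorithm opens $m$.*

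**Proof.** Take vertices $r_1,r_2$, $g_1,\dots,g_m$, and $u_{a,i}$ for $a\in\{1,2\}$ and $1\le i\le m$. Put $2^i$ evacuees at $u_{a,i}$ and none elsewhere. Join $u_{a,i}$ to $r_a$ and to $g_i$ by edges of capacity $n$ and transit time 1. The graph is a subdivision of $K_{2,m}$. Let $t=1$, so that a facility serves exactly its own vertex and its neighbors.

The set $\{r_1,r_2\}$ is feasible. Suppose that the greedy algorithm has chosen $g_m,\dots,g_{i+1}$. Then $g_i$ has gain $2^{i+1}$, each $r_a$ has gain $2^{i+1}-2$, and every other vertex has gain at most $2^i$. The algorithm therefore chooses all of $g_m,\dots,g_1$. ◀

### 5.2 Hardness on Planar Networks

There is a constant $\gamma_0>0$ such that Set Cover with $m$ elements and $\ell$ sets is NP-hard to approximate within $\gamma_0\ln(m+\ell)$ [8]. We draw a Set Cover instance in the plane, and choose times and capacities so that its crossings are of little use to the evacuees.

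▶ **Theorem 13.** *There is a constant $\gamma>0$ such that Problem 2, with numbers written in binary, is NP-hard to approximate within $\gamma\ln|V|$ on planar undirected networks with positive transit times.*

**Proof.** Let $F_1,\dots,F_\ell$ be sets with union $\{1,\dots,m\}$. Place vertices $a_1,\dots,a_m$ on one horizontal line and $f_1,\dots,f_\ell$ on another. For each incidence $i\in F_j$, draw $16m$ curves from $a_i$ to $f_j$, called *$i$-strands*.

Each strand consists of two segments and has its own bend point on the line midway between the two lines. Choose the bend points one at a time, so that no strand passes through an earlier crossing. Only polynomially many positions are forbidden at each step. Make every bend point and crossing a vertex.

The result is a planar graph with a polynomial number $g$ of edges. Its strands are edge-disjoint. Every vertex other than the $a_i$ and $f_j$ has degree at most 4.

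Put
$$\beta=2g+1,\qquad\tau_i=2g\beta^i,\qquad t=3\tau_m.$$
Every edge of an $i$-strand has capacity $\beta^i$. Its transit time is $t-\tau_i$ if it is incident with $a_i$, and $\beta^i$ otherwise. Put $16mg\beta^{2i}$ evacuees at $a_i$ and none at the other vertices. All these numbers have polynomial length.

*A cover gives a feasible set of the same size.* An $i$-strand has total transit time at most $t-\tau_i+g\beta^i=t-g\beta^i$. It can therefore deliver $g\beta^i$ groups of $\beta^i$ persons by the deadline. If $i\in F_j$, the $16m$ strands from $a_i$ to $f_j$ deliver everyone at $a_i$. Opening $f_j$ for each set $F_j$ of the cover is thus feasible.

*A feasible set $S$ gives a cover of size at most $|S|$.* This is trivial if $|S|>m$, so assume $|S|\le m$. We claim that, for every $i$, the set $S$ contains $a_i$ or some $f_j$ with $i\in F_j$. Suppose that this fails for $i$.

Evacuees from $a_i$ reach other vertices no earlier than time $t-\tau_i$. An edge of an $i'$-strand with $i'>i$ is not incident with $a_i$. Its transit time is at least $\min\{\beta^{i+1},2\tau_m\}>\tau_i$, so these evacuees cannot use it. They must enter $S$ along edges of $i'$-strands with $i'\le i$, during $\tau_i+1\le3g\beta^i$ time steps.

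Each vertex of $S$ is incident with at most four edges of $i$-strands. The usable arcs into $S$ thus have total capacity at most
$$4m\beta^i+2g\beta^{i-1}\le5m\beta^i.$$
At most $15mg\beta^{2i}$ evacuees from $a_i$ can arrive, contradicting feasibility. This proves the claim.

Take $F_j$ for each $f_j\in S$, and one set containing $i$ for each $a_i\in S$. This gives a cover of size at most $|S|$. The reduction preserves approximation ratios, and $\ln|V|=O(\ln(m+\ell))$. The theorem follows. ◀

## 6 Concluding Remarks

Unless P = NP, the best polynomial-time ratio for Problem 2 is $\Theta(\log|V|)$, on general networks and on planar ones. Running both our algorithm and the greedy algorithm of [18], and keeping the better answer, gives ratio $O(1+\log\min\{n,|V|\})$.

We have not optimized the constant in the ratio or the exponent of the running time. Both are large, and we make no claim about practical performance. For Problem 1, Corollary 11 uses additional facilities; it does not improve the ratio $1-1/e$ of [18] for exactly $\kappa$ facilities. It remains open whether Problem 2 admits ratio $(1+o(1))\ln|V|$.

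## References

1. K. Andreev, C. Garrod, D. Golovin, B. Maggs, and A. Meyerson. Simultaneous source location. *ACM Transactions on Algorithms*, 6(1), 2009.
2. J. Bar-Ilan, G. Kortsarz, and D. Peleg. Generalized submodular cover problems and applications. *Theoretical Computer Science*, 250:179–200, 2001.
3. R. Belmonte, Y. Higashikawa, N. Katoh, and Y. Okamoto. Polynomial-time approximability of the k-sink location problem. arXiv:1503.02835, 2015.
4. H. Brönnimann and M. T. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete & Computational Geometry*, 14:463–479, 1995.
5. R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, pages 106–115, 2000.
6. C. Chekuri, T. Inamdar, K. Quanrud, K. Varadarajan, and Z. Zhang. Algorithms for covering multiple submodular constraints and applications. *Journal of Combinatorial Optimization*, 44, 2022.
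7. V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3):233–235, 1979.
8. I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, pages 624–633, 2014.
9. L. R. Ford Jr. and D. R. Fulkerson. Constructing maximal dynamic flows from static flows. *Operations Research*, 6(3):419–433, 1958.
10. P. Heßler and H. W. Hamacher. Sink location to find optimal shelters in evacuation planning. *EURO Journal on Computational Optimization*, 4, 2016.
11. Y. Higashikawa and N. Katoh. A survey on facility location problems in dynamic flow networks. *The Review of Socionetwork Strategies*, 13:163–208, 2019.
12. B. Hoppe and É. Tardos. The quickest transshipment problem. *Mathematics of Operations Research*, 25(1):36–62, 2000.
13. N. Kamiyama. A simple discrete Newton method for the quickest transshipment problem. arXiv:2611.07369, 2026.
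14. S. G. Kolliopoulos and N. E. Young. Approximation algorithms for covering/packing integer programs. *Journal of Computer and System Sciences*, 71(4):495–505, 2005.
15. N. Megiddo. Optimal flows in networks with multiple sources and sinks. *Mathematical Programming*, 7:97–107, 1974.
16. T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, pages 1311–1355. Springer, 2013.
17. A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B*, 80(2):346–355, 2000.
18. P. Suriya, V. Suppakitpaisarn, S. Chaidee, and P. Sukkasem. Submodularity property for facility locations of dynamic flow networks. In *ATMOS*, 2023. doi:10.4230/OASIcs.ATMOS.2023.10.
19. É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34(2):250–256, 1986.
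20. L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2(4):385–393, 1982.
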